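# Privacy Amplification in Hybrid Quantum Learning through a Single Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid quantum learning model can perturb its input classically and then pass it through a noisy quantum circuit. Ngo et al. (2026) showed that depolarizing noise of strength $\eta$ in dimension $d$ turns a classical $(\varepsilon,\delta)$ privacy guarantee into one with failure probability $[(1-\eta)\delta-\eta(e^\varepsilon-1)/d]_+$. We prove this theorem, for all parameter values, by integrating the definition of differential privacy once. The proof needs no divergence, decomposition of distributions, spectral projector or case distinction. The same calculation sharpens their bound on the privacy loss, and a two-point example shows that the resulting bounds are optimal.

## 1. Introduction

Quantum machine learning models for classical data usually have a classical front end and a quantum back end. Both can be random: the first by design, and the second because of hardware noise. Differential Privacy (DP) measures how well this randomness hides a change in the input (Dwork et al., 2006).

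Ngo et al. (2026) combine the two sources in a mechanism called HYPER-Q. Their main result, Theorem 4.1, states how far depolarizing noise lowers the failure probability of the classical stage, and it sets the noise level in their experiments. Its proof passes through four lemmas on classical and quantum divergences. A shorter proof can be assembled from Hirche et al. (2023), but it still constructs the measurement that best distinguishes two noisy states. Can one work directly with the measurement that the model performs?

**Contributions.** We show that one can.

**(i) A Direct Proof.** We prove the main theorem of Ngo et al. from the definition of DP and the bound $\operatorname{Tr}[M\rho]\le\operatorname{Tr}M$ (Theorem 4.1). The complete proof is Appendix A.1, and it uses no other result of this paper.

**(ii) Consequences of the Same Calculation.** We obtain the optimal failure probability at every smaller privacy loss (Theorem 4.3), which implies their second depolarizing bound. We also cover noise that substitutes an arbitrary fixed state (Theorem 4.5).

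## 2. Preliminary

### 2.1 Quantum Information Basics

**States and Measurements.** A state is a positive semidefinite $d\times d$ matrix $\rho$ of trace one. A measurement (POVM) is a finite family of positive semidefinite matrices $E_k$ that sum to $I$. Its outcome lies in a set $S$ with probability $\operatorname{Tr}[M\rho]$, where $M=\sum_{k\in S}E_k$. We have

$$0\le\operatorname{Tr}[M\rho]\le\min\{1,\operatorname{Tr}M\},\tag{1}$$

because $\operatorname{Tr}[M\rho]$ is a probability and $\rho\le I$.

**Depolarizing Noise.** For $\eta\in[0,1]$, this is the channel $f^{(\eta)}_{\rm dep}(\rho)=(1-\eta)\rho+\eta I/d$.

### 2.2 Differential Privacy

Fix a symmetric adjacency relation on an input space $\mathbb X$. Let $\varepsilon\ge0$ and $\delta\in[0,1]$, and write $[u]_+=\max\{u,0\}$.

**Definition 2.1.** A randomized mechanism $A$ is $(\varepsilon,\delta)$-DP if, for all adjacent $x,x'$ and all measurable sets $B$,

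$$\Pr[A(x)\in B]-e^\varepsilon\Pr[A(x')\in B]\le\delta.\tag{2}$$

## 3. Related Works

**Amplification in Classical Settings.** Balle et al. (2019) study when random post-processing strengthens a DP guarantee. They supply the mixture decomposition and the reduction to point masses that Ngo et al. use. Lecuyer et al. (2019, Lemma 1) integrate (2) over level sets to show that a DP output in $[0,t]$ satisfies $\mathbb E A(x)\le e^\varepsilon\,\mathbb E A(x')+t\delta$. Our integration step is theirs, and we write it out. The exchange between $\varepsilon$ and $\delta$ in our second analysis is also known. It follows from the privacy region of Kairouz et al. (2015), and Nuradha et al. (2025, Proposition 1) give a quantum version.

**Amplification in Quantum Settings.** Zhou and Ying (2017, Theorem 3) prove that depolarizing noise gives pure DP on states that are close in trace distance, and Du et al. (2021) apply this to classifiers. We reuse the idea behind that bound, which is to compare the signal in an event with $\operatorname{Tr}M$.

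The closest earlier result is Lemma IV.1 of Hirche et al. (2023). For $\gamma\ge1$ and the hockey-stick divergence $\mathrm D_\gamma(\rho\|\rho')=\operatorname{Tr}(\rho-\gamma\rho')_+$, it states that

$$\mathrm D_\gamma\big(f^{(\eta)}_{\rm dep}(\rho)\,\big\|\,f^{(\eta)}_{\rm dep}(\rho')\big)\le\Big[(1-\eta)\,\mathrm D_\gamma(\rho\|\rho')-\frac{\eta(\gamma-1)}{d}\Big]_+.\tag{3}$$

It is proved with the projector onto a positive eigenspace, as is its extension by Angrisani et al. (2023, Theorem 5.1). Together with data processing, (3) already implies Theorem 4.1, so we do not use it. Our contribution is the observation that stopping the level-set integral at $\min\{1,\operatorname{Tr}M\}$ gives the exact constant directly.

## 4. Hybrid Noise-Added Mechanism

We first recall the mechanism and then state its guarantees.

### 4.1 Mechanism Overview

**Classical Stage.** An $(\varepsilon,\delta)$-DP mechanism $A$ maps $x\in\mathbb X$ to a random feature $y\in\mathbb Y$.

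**Encoding.** A measurable map $f_{\rm enc}$ sends $y$ to a $d$-dimensional state $\rho_y$.

**Noise and Measurement.** The state is depolarized, and $f_{\rm mea}$ returns the outcome of a POVM $\{E_k\}$.

Write $Q^{(\eta)}=f_{\rm mea}\circ f^{(\eta)}_{\rm dep}\circ f_{\rm enc}$. HYPER-Q is the special case in which $A$ is Gaussian noise followed by an affine layer, and $\rho_y$ is a pure state prepared by a parameterized circuit.

### 4.2 Differential Privacy Bound

We give three analyses. The first keeps $\varepsilon$ fixed, the second lowers it, and the third changes the noise. The proofs are in Appendix A.

#### 4.2.1 First Analysis — The Failure Probability

Consider an event with measurement operator $M$, and put $t=\min\{1,\operatorname{Tr}M\}$. Without noise, the probability of the event given $y$ is at most $t$, so the event uses at most $t\delta$ of the failure budget. The noise adds at least $t\eta/d$ to its probability under both inputs. The two effects share the factor $t$, and this yields the theorem.

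**Theorem 4.1 (Ngo et al., 2026, Theorem 4.1).** *If $A$ is $(\varepsilon,\delta)$-DP and $\eta\in[0,1]$, then $Q^{(\eta)}\circ A$ is $(\varepsilon,\delta')$-DP with*

$$\delta'=\Big[(1-\eta)\delta-\frac{\eta(e^\varepsilon-1)}{d}\Big]_+.$$

Since $\delta'\le(1-\eta)\delta$, strict amplification follows.

**Corollary 4.2.** *If $\eta>0$ and $\delta>0$, then $\delta'<\delta$.*

#### 4.2.2 Second Analysis — The Privacy Loss

To lower $\varepsilon$, Ngo et al. give a separate argument based on advanced joint convexity (Balle et al., 2018). It is enough to repeat the first calculation at the smaller privacy loss. Let

$$\varphi=\min_k\frac{\operatorname{Tr}E_k}{d},\qquad\lambda=\max\Big\{\frac1d,\varphi\Big\}.$$

**Theorem 4.3 (Optimal Trade-off).** *If $A$ is $(\varepsilon,\delta)$-DP and $0\le\varepsilon'\le\varepsilon$, then $Q^{(\eta)}\circ A$ is $(\varepsilon',\delta')$-DP with*

$$\delta'=\big[(1-\eta)\tilde\delta-\eta(e^{\varepsilon'}-1)\lambda\big]_+,\qquad\tilde\delta=\delta+(1-\delta)\frac{e^\varepsilon-e^{\varepsilon'}}{e^\varepsilon+1}.$$

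*For every $d\ge2$ and $\lambda\in[1/d,1/2]$, there are an $(\varepsilon,\delta)$-DP mechanism, an encoder and a POVM with this $\lambda$ for which no smaller $\delta'$ is valid.*

Taking $\varepsilon'=\varepsilon$ and $\lambda=1/d$ shows that Theorem 4.1 is optimal over the class of all $(\varepsilon,\delta)$-DP mechanisms. Another choice of $\varepsilon'$ gives the second bound of Ngo et al.

**Corollary 4.4 (Ngo et al., 2026, Theorem 4.4).** *For $\varepsilon'=\log(1+(1-\eta)(e^\varepsilon-1))$, the mechanism $Q^{(\eta)}\circ A$ is $(\varepsilon',\delta'')$-DP with*

$$\delta''=(1-\eta)\big[1-e^{\varepsilon'-\varepsilon}(1-\delta)-(e^\varepsilon-e^{\varepsilon'})\varphi\big]_+.$$

The original statement omits the positive part. It is needed because the bracket is negative when $0<\eta<1$, $e^\varepsilon\varphi>1$ and $\delta$ is small.

#### 4.2.3 Third Analysis — Other Noise Channels

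The dimension enters the first analysis only through the inequality $\rho_y\le d\cdot(I/d)$. Any state that dominates the encoded states up to a constant can therefore replace $I/d$.

**Theorem 4.5 (Replacement Noise).** *Let $\omega$ be a state and $c\ge1$ a real number with $\rho_y\le c\,\omega$ for all $y$. Then Theorem 4.1 holds for the channel $\rho\mapsto(1-\eta)\rho+\eta\omega$, with $c$ in place of $d$.*

Ngo et al. also state bounds for amplitude damping and dephasing (their Theorems 4.7 and 4.9). Their main theorem does not depend on these. We do not recover them, because as stated they fail on several qubits (Appendix A.4).

## 5. Comparison of Proofs

**The Original Proof.** Ngo et al. split the two output laws of $A$ into a common part and disjoint remainders. They change the order of the divergence and reduce the remainders to point masses. They then bound the measured divergence by the quantum one, prove (3), and undo the change of order. None of these steps occurs in Appendix A.1.

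**The Projector Proof.** The shortest route we know from earlier work applies (3) to the averages $\bar\rho,\bar\rho'$ of $\rho_y$ under $A(x)$ and $A(x')$. With the cited results written out, it has four steps:

1. Diagonalize $U=f^{(\eta)}_{\rm dep}(\bar\rho)-e^\varepsilon f^{(\eta)}_{\rm dep}(\bar\rho')$, and let $P$ project onto its positive eigenspace.
2. Prove that $P$ is an optimal test: $\operatorname{Tr}[MU]\le\operatorname{Tr}[PU]$ whenever $0\le M\le I$.
3. Treat $P=0$ separately, and otherwise use $\operatorname{Tr}P=\operatorname{rank}P\ge1$.
4. Extend (2) from sets to the function $y\mapsto\operatorname{Tr}[P\rho_y]$, to obtain $\operatorname{Tr}[P(\bar\rho-e^\varepsilon\bar\rho')]\le\delta$.

Our proof keeps only the last step and applies it to $M$ itself. The elementary bound (1) replaces the first three.

## 6. Conclusion

Depolarizing noise amplifies privacy because it gives every event a minimum probability that is large in proportion to the signal the event can carry. One integral turns this observation into the optimal bound. Our optimality example uses randomized response, so sharper bounds may hold for Gaussian noise with a specific encoder.

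## Impact Statement

Short proofs make privacy guarantees easier to audit. The guarantees here concern one measurement outcome, and releasing several shots requires further accounting.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 4.1

**Theorem 4.1.** *If $A$ is $(\varepsilon,\delta)$-DP and $\eta\in[0,1]$, then $C=Q^{(\eta)}\circ A$ is $(\varepsilon,\delta')$-DP with $\delta'=[(1-\eta)\delta-\eta(e^\varepsilon-1)/d]_+$.*

*Proof.* Fix a set $S$ of outcomes. Put $M=\sum_{k\in S}E_k$, $t=\min\{1,\operatorname{Tr}M\}$ and $B_s=\{y:\operatorname{Tr}[M\rho_y]>s\}$. By (1), $\operatorname{Tr}[M\rho_y]$ lies in $[0,t]$. Writing its mean as the integral of its tail gives, for every input $x$,

$$\Pr[C(x)\in S]=(1-\eta)\int_0^t\Pr[A(x)\in B_s]\,ds+\eta\,\frac{\operatorname{Tr}M}{d}.\tag{4}$$

For adjacent $x,x'$, apply (2) to each $B_s$, then use $\operatorname{Tr}M\ge t$ and $0\le t\le1$:

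$$\begin{aligned}
\Pr[C(x)\in S]-e^\varepsilon\Pr[C(x')\in S]
&\le(1-\eta)\,t\delta-\eta(e^\varepsilon-1)\frac{\operatorname{Tr}M}{d}\\
&\le t\Big((1-\eta)\delta-\frac{\eta(e^\varepsilon-1)}{d}\Big)\le\delta'.\qquad\blacksquare
\end{aligned}$$

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

Write $a=e^\varepsilon$ and $b=e^{\varepsilon'}$, so that $1\le b\le a$.

**Lemma A.1** (known; see Section 3)**.** *Every $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon',\tilde\delta)$-DP.*

*Proof.* Let $p,q$ be the probabilities of an event under two adjacent inputs. Applying (2) to the event, and to its complement with the inputs exchanged, gives

$$p-aq\le\delta,\qquad(1-q)-a(1-p)\le\delta.$$

We must show that $p-bq\le\delta+(1-\delta)(a-b)/(a+1)$. At $b=a$ this is the first inequality. At $b=1$ it is the sum of the two, which reads $(a+1)(p-q)\le a-1+2\delta$. Both sides are affine in $b$, so it holds on all of $[1,a]$. ∎

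*Proof of Theorem 4.3.* Use the notation of A.1. If $S$ is nonempty, then $\operatorname{Tr}M/d\ge\max\{t/d,\varphi\}\ge t\lambda$. If $S$ is empty, then $\operatorname{Tr}M=t=0$. In both cases, (4) and Lemma A.1 give

$$\Pr[C(x)\in S]-b\Pr[C(x')\in S]\le t\big((1-\eta)\tilde\delta-\eta(b-1)\lambda\big)\le\delta'.$$

For optimality, let $A$ keep an input bit with probability $r=(a+\delta)/(a+1)$ and flip it otherwise. It is $(\varepsilon,\delta)$-DP because $r\ge1/2$ and $r-a(1-r)=\delta$. Encode $y\in\{0,1\}$ as the basis state $|y\rangle$.

Choose a diagonal matrix $0\le E_0\le I$ with first two entries $1,0$ and trace $d\lambda$. This is possible because $1\le d\lambda\le d-1$. With $E_1=I-E_0$, we have $\varphi=\lambda$. Since $r-b(1-r)=\tilde\delta$,

$$\Pr[C(0)=0]-b\Pr[C(1)=0]=(1-\eta)\tilde\delta-\eta(b-1)\lambda.$$

A valid failure probability must be at least this number and at least zero. ∎

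*Proof of Corollary 4.4.* For $b=1+(1-\eta)(a-1)$, we have $\eta(b-1)=(1-\eta)(a-b)$. Substitute this into Theorem 4.3, and use $\lambda\ge\varphi$ and

$$\tilde\delta\le\delta+(1-\delta)\frac{a-b}{a}=1-\frac ba(1-\delta).\qquad\blacksquare$$

### A.3 Proof of Theorem 4.5

*Proof.* Put $t=\min\{1,c\operatorname{Tr}[M\omega]\}$. The hypothesis gives $\operatorname{Tr}[M\rho_y]\in[0,t]$, so (4) holds with $\operatorname{Tr}[M\omega]$ in place of $\operatorname{Tr}M/d$. Since $\operatorname{Tr}[M\omega]\ge t/c$, the difference estimated in A.1 is at most $t\big((1-\eta)\delta-\eta(e^\varepsilon-1)/c\big)$. The claim follows from $0\le t\le1$. ∎

### A.4 Amplitude Damping and Dephasing

**Amplitude Damping.** Theorem 4.7 of Ngo et al. asserts $\delta'=(2\sqrt\eta-\eta)\delta$ for a channel that damps one qubit and leaves the others unchanged. Fix $\varepsilon$ and $\eta<1$, so that this bound is at most $2\sqrt\eta-\eta<1$. Take adjacent inputs $0$ and $\pi/2$, and let $y=x+\mathcal N(0,\sigma^2)$. Prepare an undamped qubit in the state $e^{-iyX}|0\rangle$, where $X$ is the Pauli matrix, and measure it in the computational basis. As $\sigma\to0$, the probabilities of outcome $1$ under the two inputs tend to $0$ and $1$. The least valid $\delta'$ therefore tends to $1$, which contradicts the bound.

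**Dephasing.** Their Theorem 4.9 asserts $\delta'=|1-2\eta|\delta$ for products of equatorial qubits, each of which suffers an independent phase flip with probability $\eta$. Take $\varepsilon=0$, $\delta>0$, $\eta=1/4$ and the bit mechanism of A.2. Encode its two outputs as $|+\rangle^{\otimes3}$ and $|-\rangle^{\otimes3}$, measure each qubit in the $\pm$ basis, and report the majority. The majority is wrong with probability $5/32$. Hence any valid $\delta'$ is at least $(1-10/32)\delta=11\delta/16$, which exceeds the asserted $\delta/2$.
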